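\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Boost}{\mathrm{Boost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Online and PAC Learning\\ with Nearly VC-Dimension Many Stored Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H{\o}gsgaard (2025) showed that an optimal PAC learner can give its empirical risk minimizer only $O(d)$ examples at a time, where $d$ is the VC-dimension. The learner itself still holds a constant fraction of the training sequence. We ask whether the whole learner can work with about $d$ examples.

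For every class of finite Littlestone dimension $L$ it can, even when the examples are chosen by an adversary. We give a deterministic online learner that makes $O(L)$ mistakes and never stores more than $O(d\log^3(2L/d))$ examples. From it we build a one-pass PAC learner with the optimal error $O((d+\ln(1/\delta))/m)$ that stores $d\cdot\mathrm{polylog}(L+\ln(1/\delta))$ examples, however large the sample size $m$ is. Both memory bounds are optimal for every class, up to the polylogarithmic factor. Thus the Littlestone dimension determines the number of mistakes in online learning, while the VC-dimension determines the memory. Some slack in the mistake bound is necessary: making at most $L$ mistakes can require memory $\Omega(L/\log L)$ when $d=2$.
\end{abstract}

\section{Introduction}

In realizable PAC learning, a learner receives $m$ independent points from an unknown distribution $\cD$ over $\cX$, labelled by an unknown concept $c$ from a known class $\cH\subseteq\{-1,1\}^{\cX}$. With probability at least $1-\delta$ it should return a classifier $f$ with small error $\p_{x\sim\cD}[f(x)\ne c(x)]$. If $\cH$ has VC-dimension $d$, the best possible guarantee is
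\[
\Theta\big((d+\ln(1/\delta))/m\big).
\]
The lower bound is from \cite{EHKV}, and the upper bound is due to Hanneke \cite{Hanneke}, building on Simon \cite{Simon}. Bagging \cite{Larsen} and the majority of three empirical risk minimizers (ERMs) \cite{AHLZ,RZ} are also optimal.

These learners run ERM on $\Theta(m)$ examples. H{\o}gsgaard \cite{Hog} showed that ERM calls on $550d$ examples suffice, so the expensive step of an optimal learner need not grow with $m$. However, he selects the $550d$ examples by repeatedly reweighting $\Theta(m)$ stored ones. We study the number of examples that the learner as a whole must hold, in the style of Floyd's space-bounded learning \cite{Floyd}.

\begin{definition}\label{def:memory}
A learner that reads its examples one at a time has \emph{memory $(K,B)$} if its state between two examples consists of a list of at most $K$ labelled examples that it has seen and a string of at most $B$ bits. The next state is determined by the current state, the new example and, for a randomized learner, fresh random coins. The current predictor is determined by the state. These rules may depend on $\cH$ and on the parameters of the problem. Their evaluation is not charged.
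\end{definition}

The same definition applies to online learning, where an adversary presents the points and each label must be predicted before it is revealed. There the optimal number of mistakes of a deterministic learner is the Littlestone dimension $L$ \cite{Lit}. We have $d\le L\le\log_2|\cH|$, and $L$ can be arbitrarily larger than $d$. Littlestone's standard optimal algorithm (SOA) can be run by storing its $L$ mistakes. This leads to two questions.

\begin{enumerate}
\item Can an optimal PAC learner make a single pass and store about $d$ examples, whatever the value of $m$?
\item Do about $d$ examples suffice even for online learning with $O(L)$ mistakes?
\end{enumerate}

One might expect a negative answer to the second question, since the VC-dimension gives no control over an adversarial sequence. We answer both questions positively, up to polylogarithmic factors, for every class with $1\le d\le L<\infty$. For a sequence of labelled examples, let $\OPT$ be the smallest number of errors made on it by a member of $\cH$.

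\begin{theorem}[Online learning]\label{thm:online}
\leavevmode
\begin{enumerate}
\item[(a)] There is a deterministic online learner with memory
\[
K=O\big(d\log^3(2L/d)\big),\qquad B=O(\log(2L))
\]
that makes $O(L+\OPT)$ mistakes on every sequence. In particular, it makes $O(L)$ mistakes on realizable sequences.
\item[(b)] For every $\alpha\in(0,1)$ there is an online learner with randomized predictions and memory $K=O(d\alpha^{-2}\log^3(2L/(\alpha d)))$, $B=O(\log(2L/\alpha))$ whose expected number of mistakes on any sequence of any length $T$ is at most $\OPT+\alpha T+O(L\log(2/\alpha)/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[PAC learning]\label{thm:pac}
Let $m\in\mathbb N$, $\delta\in(0,1)$ and $\ell=\log_2(2L+\ln(1/\delta))$. There is a one-pass learner with memory
\[
K=O(d\,\ell^5),\qquad B=O(\ell^3+\log m)
\]
that, for every $\cD$ and $c\in\cH$, has error $O((d+\ln(1/\delta))/m)$ with probability at least $1-\delta$.
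\end{theorem}

All hidden constants are universal. In particular, $L$ does not enter the error bound in Theorem~\ref{thm:pac}, and $m$ enters the memory only through a counter. The next theorem shows that the dependence on $d$ is nearly optimal for each class. It also shows that Theorem~\ref{thm:online} cannot be obtained by a better implementation of the SOA.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\cH$ be any class of VC-dimension $d$. Every deterministic online learner with a finite mistake bound, and every PAC learner that reaches error $1/8$ with positive probability, has $K\log_2(2d+1)+B+1\ge0.45d$.
\item[(b)] For every $L\ge4$ there is a finite class of VC-dimension $2$ and Littlestone dimension $L$ for which every deterministic online learner with mistake bound $L$ has $K\log_2(2L)+B\ge L-2$.
\end{enumerate}
\end{theorem}

We give two examples of what the bounds mean.

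\paragraph{Finite classes:} The halving algorithm makes $\log_2|\cH|$ mistakes and remembers each of them. Theorem~\ref{thm:online} gives $O(\log|\cH|)$ mistakes with $O(d(\log\log|\cH|)^3)$ stored examples.

\paragraph{Inputs of $b$ bits:} If $\cX=\{0,1\}^b$, Sauer's lemma gives $L\le d(b+1)$. Storing the mistakes of the SOA can then take order $db^2$ bits, whereas our online learner uses $O(db\log^3(2b))$ bits. Our PAC learner uses $db\cdot\mathrm{polylog}(db+\ln(1/\delta))+O(\log m)$ bits. No encoding of the state can beat $\Omega(db)$ bits in general. Indeed, for $d\le2^{b/2}$ there are at least $2^{db/2}$ subsets of $\cX$ of size at most $d$. A deterministic learner with a finite mistake bound needs a different state for each of them, and so does a PAC learner with error below $2^{-b}$.

\medskip
Two other lines of work are related. The first is sample compression. Schemes of size $O(d2^d\log\log|\cH|)$ \cite{MSWY}, $2^{O(d)}$ \cite{MY} and, recently, $O(d^2\log^2d)$ \cite{Cai} are known. A compressor chooses what to keep after seeing the entire sample. If it is applied repeatedly to the kept examples and the latest mistake, nothing prevents it from returning to a hypothesis that was already refuted. Compression therefore does not by itself give a mistake bound. Floyd \cite{Floyd} gave a sufficient condition that rules out such cycles for maximum classes. The second line of work proves memory lower bounds for specific learning problems, as in \cite{Raz,BBS}. Our results are upper bounds that hold for all Littlestone classes.

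\section{High-level proof sketch}

The online learner is a potential-based algorithm, such as weighted majority, run on a small summary of its past mistakes.

\begin{algorithm}[H]
\caption{Outline of the online learner.}
\begin{algorithmic}[1]
\State Keep a weighted list of examples, arranged in buckets of about $d$ examples each.
\State Predict as if this weighted list were the true history.
\State When the prediction is wrong or has small margin, add the example with weight $1$.
\State When two buckets have equal weight, replace them by one bucket of twice the weight, on which every $h\in\cH$ has nearly the same weighted error as on the two together.
\end{algorithmic}
\end{algorithm}

After $t$ updates the summary can misstate the loss of a hypothesis by a constant fraction of $t$. In weighted majority the losses are exponents, so the weights can be wrong by a factor $e^{\Omega(t)}$. Our learner therefore does not approximate the exact algorithm, and the analysis never compares the two.

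Instead we evaluate the potential on the summary itself. Each update makes constant progress, because the prediction was computed from that same summary. Each merge loses at most the largest change in the loss of a single hypothesis. This is a question of uniform convergence on a fixed finite set, so it is governed by $d$. With buckets of size $d\cdot\mathrm{polylog}(L)$, all merges together undo only a small fraction of the progress.

On independent examples this gives a PAC learner whose sample size is too large by a factor $\Lambda=\mathrm{poly}(L)$. We show that $\mathrm{polylog}(\Lambda)$ calls to such a learner reduce the factor to $\mathrm{polylog}(\Lambda)$. Repeating this makes the factor a constant. The total number of calls depends only on $L$, so all their outputs can be stored.

\section{Previous work and detailed proof sketch}

\subsection{Previous work}

\paragraph{Approach of \cite{Simon}, \cite{Hanneke} and \cite{Hog}:} These works use the fact that a hypothesis consistent with $O(d)$ random examples from the error region of another classifier is correct on most of that region. H{\o}gsgaard applies the argument to voting classifiers and carries a margin through the recursion. We use both ideas.

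\paragraph{Boosting by filtering:} Schapire \cite{Schapire} and Freund \cite{Freund} obtain reweighted examples by rejection sampling from a stream, and Domingo and Watanabe \cite{DW} do so with capped exponential weights. At constant confidence, with ERM as the weak learner, boosting by filtering can be run with $O(d\log m)$ stored examples. Its standard guarantee loses logarithmic factors in the error. Our boosting step is a filter of this kind. It starts from a learner that is already accurate, which makes the number of rounds independent of $m$.

\paragraph{Potentials for online learning:} Weighted majority \cite{LW} was extended to Littlestone classes by Ben-David, P\'al and Shalev-Shwartz \cite{BPS}, whose experts appear in our Lemma~\ref{lem:potential}. Defining a potential as a supremum over martingales goes back to Burkholder and Pisier, and was developed for online learning in \cite{RSS,FRS}. Foster, Rakhlin and Sridharan \cite{FRS} observe that such a learner needs to keep only a sufficient statistic. Here that statistic would be the cumulative loss of every hypothesis. Hanneke, Livni and Moran \cite{HLM} obtain $O(L)$ mistakes with predictors that are sparse majority votes. Their bound concerns the size of the predictor and not the state of the learner.

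\paragraph{Merge and reduce:} Our summary is the classical merge-and-reduce construction \cite{MP,Mat,BCEG}. It is normally used to approximate a given stream at one point in time. We use it inside a feedback loop, and rely on a bound on the sum of the sizes of all changes made to it.

\subsection{Detailed proof sketch}

We encode a weighted list of examples as a vector $w$, so that $\ip wh$ is the weighted correlation of $h$ with the labels. We construct a convex potential $\Phi$ with $\Phi(w)\ge\sup_h\ip wh$ and $\Phi(0)=O(L)$. Its subgradient $g$ at $w$ is a vote over $\cH$, and we predict with $g$. Adding the example $(x,y)$ raises $\Phi$ by at most $yg(x)$ plus a small constant. A merge that changes $w$ by $v$ raises $\Phi$ by at most $\sup_h\ip vh$.

We add an example only if $yg(x)<7/8$. After $t$ additions the potential is thus at most $O(L)+15t/16$. All stored labels are correct and the weights sum to $t$, so the potential is also at least $\ip wc=t$. Hence $t=O(L)$.

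For PAC learning we need the predictor to be a vote. If the online learner is run on the subclass consistent with a list $W$, then all of its voters are consistent with $W$. The vote is then good on the distribution from which $W$ was drawn, however it was chosen. The boosting step uses this to control the points on which earlier votes were poor. The remaining points are controlled by the accuracy of the learner being boosted.

\paragraph{Summary of our contribution:} The main new step is Lemma~\ref{lem:regret}. It separates the length of the learning process, which depends on $L$, from the size of its state, which depends on $d$ and only polylogarithmically on $L$. Lemma~\ref{lem:boost} then removes $L$ from the PAC error without making the number of stored examples depend on $m$.

\paragraph{Limitations:} We bound memory and make no claim about running time. In particular, the learners use their knowledge of $\cH$ and are not reductions to an ERM oracle. The PAC learner uses exact biased coins for rejection sampling. We do not know whether the factors $\mathrm{polylog}(L)$ are necessary, or whether a number of examples independent of $m$ suffices for every VC class.

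\paragraph{Structure of the paper:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves Theorems~\ref{thm:online} and~\ref{thm:pac} from three lemmas, which are proved in Sections~\ref{sec:boost} and~\ref{sec:sketch}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Notation and Preliminaries}\label{sec:prelim}

We take $\cX$ and $\cH$ to be countable, so that no measurability questions arise. For a list $W$ of labelled examples, $\cH_W$ is the set of hypotheses in $\cH$ consistent with $W$. We write $W\sqcup W'$ for concatenation.

Let $V$ be the space of finitely supported real functions on $\cX$, and let $e_x\in V$ be the indicator of $x$. For $v\in V$ and $f:\cX\to\mathbb R$, put
\[
\ip vf=\sum_xv(x)f(x),\qquad \|v\|_{\cH}=\sup_{h\in\cH}|\ip vh|.
\]
The \emph{vector} of a list of examples $(x_j,y_j)$ with weights $\omega_j$ is $\sum_j\omega_jy_je_{x_j}$.

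A \emph{vote over} a nonempty class $\cG\subseteq\cH$ is a function $f:\cX\to\mathbb R$ with $\ip vf\le\sup_{h\in\cG}\ip vh$ for all $v\in V$. These are the pointwise limits of convex combinations of members of $\cG$, but we use only the definition. Taking $v=\pm e_x$ shows that $|f|\le1$. An average of votes over $\cG$ is a vote over $\cG$, and so is a vote over a subclass of $\cG$.

For a target $c$, let $q_f(x)=(1-c(x)f(x))/2\in[0,1]$. This is the fraction of the vote that is wrong at $x$. For every finite measure $\mu$ on $\cX$ and every vote $f$ over $\cG$,
\begin{equation}\label{eq:vote}
\sum_x\mu(x)q_f(x)\le\sup_{h\in\cG}\mu(\{x:h(x)\ne c(x)\}).
\end{equation}
To see this, apply the definition to the restriction of $-c\mu$ to a finite set, and let that set increase to $\cX$.

We use two known results. The first is that a class of Littlestone dimension at most $L$ has a deterministic online learner, the SOA, with at most $L$ mistakes on realizable sequences \cite{Lit}. The second is uniform convergence.

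\begin{lemma}[\cite{Tal,LLS}]\label{lem:uc}
There is a universal constant $C_0\ge1$ with the following property. Let $P$ be a distribution over $\cX\times\{-1,1\}$, let $\beta\in(0,1]$ and $k>0$, and let $n\ge C_0(d+k)/\beta^2$. With probability at least $1-e^{-k}$ over $n$ independent examples from $P$, the empirical error of every $h\in\cH$ is within $\beta$ of its error under $P$.
\end{lemma}

\section{Optimal Learners with Small Memory}\label{sec:main}

The first lemma describes the summary, which we call a \emph{sketch}.

\begin{lemma}\label{lem:sketch}
For every integer capacity $M\ge d$ and accuracy $\gamma\in(0,1]$ there is a deterministic sketch with the following properties. After the insertion of any examples $(x_1,y_1),\dots,(x_t,y_t)$ with $t\le M$, its state is the number $t$ and a list of $O(d\gamma^{-2}\log^3(2M/d))$ inserted examples. The entries of the list have positive weights that sum to $t$ and are determined by $t$ and their positions. If $w_i$ is the vector of the list after $i$ insertions, with $w_0=0$, then
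\begin{equation}\label{eq:path}
\sum_{i=1}^t\|w_i-w_{i-1}-y_ie_{x_i}\|_{\cH}\le2\gamma t.
\end{equation}
In particular, any $h\in\cH$ that is consistent with the list errs on at most $\gamma t$ of the inserted examples.
\end{lemma}

The second lemma says that one can predict from the sketch alone.

\begin{lemma}\label{lem:regret}
For every nonempty $\cG\subseteq\cH$ and $\gamma\in(0,1]$ there is a map $w\mapsto g_w$ from $V$ to the votes over $\cG$ with the following property. For every sequence of $t\le M$ insertions into a sketch of capacity $M$ and accuracy $\gamma$, and every $h\in\cG$,
\[
\sum_{i=1}^ty_i\big(h(x_i)-g_{w_{i-1}}(x_i)\big)\le R_\gamma+6\gamma t,\qquad\text{where } R_\gamma=\frac L\gamma\ln\frac4{\gamma^2}.
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:sketch}.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
(a) Take $\cG=\cH$, $\gamma=1/96$ and $M=2^{15}L$. Then $R_\gamma\le1010L\le M/32$. When the sketch has vector $w$, the learner predicts $\sign(g_w(x))$, with a fixed rule for ties. It inserts $(x,y)$ if and only if $yg_w(x)<7/8$. After $M$ insertions it empties the sketch and starts a new phase. The memory bound follows from Lemma~\ref{lem:sketch}.

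Every mistake causes an insertion. Suppose that $h$ errs on $r$ of the $M$ examples inserted in a completed phase. Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:phase}
M-2r-\frac{7M}8\le\frac M{32}+\frac M{16},\qquad\text{and hence}\qquad r\ge\frac M{64}.
\end{equation}
So at most $64\,\OPT/M$ phases are completed, and there are at most $M+64\,\OPT$ mistakes.

(b) Take $\gamma=\alpha/4$ and $M=\lceil2R_\gamma/\alpha\rceil$. Predict $1$ with probability $(1+g_w(x))/2$, insert every example, and restart after $M$ insertions. The probability of a mistake on $(x,y)$ is $(1-yg_w(x))/2$. By Lemma~\ref{lem:regret}, in a phase of length $t$ the expected number of mistakes exceeds the number of errors of any $h$ by at most $R_\gamma/2+3\gamma t$. There are at most $T/M+1$ phases, so the total excess is at most $\alpha T+R_\gamma/2$. The memory bound again follows from Lemma~\ref{lem:sketch}.
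\end{proof}

For the PAC learner we keep track of a margin parameter $\rho$ and of the factor $\Lambda$ by which the sample size exceeds the optimal one.

\begin{definition}
A \emph{$(\rho,\Lambda)$-learner} is a procedure $\cB(W,\eps,k)$ whose inputs are a list $W$ labelled by $c$, an accuracy $\eps>0$ and a confidence parameter $k\ge d$. It reads at most $\Lambda k/\eps$ new examples from the stream and always returns a vote $f$ over $\cH_W$. With probability at least $1-e^{-k}$, this vote satisfies
\[
\p_{x\sim\cD}[q_f(x)>\rho]\le\eps.
\]
\end{definition}

When $\eps\ge1$, each of our procedures reads nothing and returns the first member of $\cH_W$ in a fixed enumeration. We describe them only for $\eps<1$. The third lemma is proved in Section~\ref{sec:boost}.

\begin{lemma}\label{lem:boost}
There is a universal constant $C_1\ge1$ such that the following holds. Let $\cB$ be a $(\rho,\Lambda)$-learner with $1/16\le\rho\le1$, let $a\ge\max\{2,\ln\Lambda\}$, and let $T\ge4$ be an integer. Then there is a $(\rho+a/T,\,C_1T^3)$-learner $\Boost(\cB,a,T)$.

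On input $(W,\eps,k)$ it runs $T$ rounds, with $k'=k+\ln(3T)$. Round $t$ builds a list $W_t$ in a sketch of accuracy $1/128$ and capacity $O(k')$. It then calls $\cB$ once, with the list $W\sqcup W_t$ and confidence parameter $k'$. The output is the average of the $T$ votes returned. Apart from the memory of the active call, the procedure stores only these lists and votes, the round number and a count of the examples read.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
\emph{The base learner.} Let $M=2^{15}L$. The procedure $\cB_0(W,\eps,k)$ runs the learner of Theorem~\ref{thm:online}(a) with $\cG=\cH_W$. It returns the current vote as soon as $n_0=\lceil(k+\ln M)/\eps\rceil$ consecutive examples have caused no insertion.

Since $c\in\cH_W$, inequality \eqref{eq:phase} shows that there are fewer than $M$ insertions. Thus at most $M$ votes are tried, and at most $Mn_0\le2M^2k/\eps$ examples are read. When the current vote is $g$, an example is inserted exactly when $q_g(x)>1/16$. A vote with $\p[q_g>1/16]>\eps$ survives $n_0$ new examples with probability at most $e^{-\eps n_0}\le e^{-k}/M$. By a union bound, $\cB_0$ is a $(1/16,2M^2)$-learner.

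\emph{Removing the overhead.} Let $a_0=\ln(2M^2)$ and $T_0=\lceil16a_0\rceil$. By Lemma~\ref{lem:boost}, $\cB_1=\Boost(\cB_0,a_0,T_0)$ is a $(1/8,C_1T_0^3)$-learner. Fix a universal constant $a_*\ge16$ such that
\[
\ln\big(C_1\lceil a^2\rceil^3\big)\le a^{1/4}\qquad\text{for all }a\ge a_*.
\]
For $j=1,2,\dots$ put $a_j=\ln(C_1T_{j-1}^3)$. If $a_j\le a_*$, stop and set $J=j$. Otherwise let $T_j=\lceil a_j^2\rceil$ and $\cB_{j+1}=\Boost(\cB_j,a_j,T_j)$.

For $1\le j<J$ we have $a_{j+1}\le a_j^{1/4}\le a_j/2$. So the process stops, and
\[
\sum_{j=1}^{J-1}\frac{a_j}{T_j}\le\sum_{j=1}^{J-1}\frac1{a_j}\le\frac2{a_*}\le\frac18,
\qquad
\prod_{j=1}^{J-1}T_j\le\prod_{j=1}^{J-1}a_j^{9/4}\le a_1^3.
\]
By Lemma~\ref{lem:boost} and the first of these bounds, $\cB_J$ is a $(1/4,e^{a_*})$-learner.

We run $\cB_J$ with $W$ empty, $k=d+\ln(1/\delta)$ and $\eps=e^{a_*}k/m$, and output $\sign(f)$ for the returned vote $f$. At most $m$ examples are read. An error at $x$ implies $q_f(x)\ge1/2$, so the error is at most $\eps$ with probability at least $1-\delta$.

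\emph{Memory.} The tree of calls has at most
\[
N=\prod_{j=0}^{J-1}T_j\le T_0a_1^3=O(\log^2(2L))
\]
leaves. Since every $T_j\ge4$, it contains at most $2N$ boosting rounds in total. The learner keeps the sketch of every leaf and of every round started so far. These determine all the votes: the vote of a leaf is determined by its own sketch and the lists on its path from the root, and the vote of an internal call is the average of the votes of its children.

Every confidence parameter is at most $k+\sum_j\ln(3T_j)\le k+2\ln N$. Each sketch therefore has constant accuracy and capacity $O(L+\ln(1/\delta))$. By Lemma~\ref{lem:sketch} it takes $O(d\ell^3)$ examples and $O(\ell)$ bits. There are at most $3N=O(\ell^2)$ sketches, which take $O(d\ell^5)$ examples and $O(\ell^3)$ bits together. The position in the call tree takes $O(\log N)$ bits and determines the numerical parameters of all active calls. Only one call reads from the stream at any time, and its counter takes $O(\log m)$ bits.
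\end{proof}

\section{Analysis of the Boosting Step}\label{sec:boost}

The procedure is Algorithm~\ref{alg:boost}. The score $z_t(x)$ measures how badly the first $t$ votes do at $x$. It is evaluated only on labelled examples, where it can be computed from the stored votes.

\begin{algorithm}[H]
\caption{$\Boost(\cB,a,T)$ on input $(W,\eps,k)$.}\label{alg:boost}
\begin{algorithmic}[1]
\State $\eps_0\gets\eps/(20T)$, \quad $k'\gets k+\ln(3T)$, \quad $n\gets\lceil2\cdot128^2C_0k'\rceil$, \quad $z_0\gets0$
\For{$t=1,\dots,T$}
\State Let $u_t(x)=e^{z_{t-1}(x)-a}\,\ind\{1<z_{t-1}(x)\le a\}$.
\State Read $\lceil2n/\eps_0\rceil$ examples, accepting each $(x,c(x))$ independently with probability $u_t(x)$.
\State As they arrive, insert up to $n$ accepted examples into a sketch of capacity $n$, accuracy $1/128$.
\State $W_t\gets$ the list of this sketch
\State $f_t\gets\cB(W\sqcup W_t,\,e^a\eps_0,\,k')$
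\State $z_t\gets z_{t-1}+q_{f_t}-\rho$
\EndFor
\State \Return $f=\frac1T\sum_{t=1}^Tf_t$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Each $f_t$ is a vote over a subclass of $\cH_W$, so $f$ is a vote over $\cH_W$. Since $e^a\ge\Lambda$, each call to $\cB$ reads at most $k'/\eps_0$ examples. As $k'\le kT$, the total number of examples read is at most $T(3n+k')/\eps_0\le C_1T^3k/\eps$ for a universal $C_1$. It remains to bound $\p[q_f>\rho+a/T]$. Below, $\p$ and $\E$ refer to $x\sim\cD$.

\emph{One round.} Condition on everything before round $t$. We claim that, except with probability $3e^{-k'}$,
\begin{equation}\label{eq:round}
\p[q_{f_t}>\rho]\le e^a\eps_0
\qquad\text{and}\qquad
\E[u_tq_{f_t}]\le\frac{\E[u_t]}{64}+\eps_0.
\end{equation}
The first inequality fails with probability at most $e^{-k'}$, by the guarantee of $\cB$. The second is trivial if $\E[u_t]\le\eps_0$, so assume that $\E[u_t]>\eps_0$.

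The expected number of accepted examples is then at least $2n$. By a Chernoff bound, fewer than $n$ are accepted with probability at most $e^{-n/4}\le e^{-k'}$. If the sampling were continued indefinitely, the first $n$ accepted points would be independent with distribution $P(x)=u_t(x)\cD(x)/\E[u_t]$. Since $k'\ge d$, Lemma~\ref{lem:uc} shows that they estimate the $P$-error of every $h\in\cH$ to within $1/128$, except with probability $e^{-k'}$. Outside these two events, Lemma~\ref{lem:sketch} implies that every $h\in\cH_{W_t}$ has $P$-error at most $1/128+1/128=1/64$. The second inequality now follows from \eqref{eq:vote}.

By a union bound, \eqref{eq:round} holds in all rounds with probability at least $1-3Te^{-k'}=1-e^{-k}$. Assume that it does.

\emph{The potential.} Define the nondecreasing function
\[
\varphi(z)=\max\big\{0,\ \min\{e^{z-a},1\}-e^{-a}\big\}.
\]
Fix $x$ and $t$. Write $z=z_{t-1}(x)$, $q=q_{f_t}(x)$ and $\Delta=\varphi(z+q-\rho)-\varphi(z)$. There are three cases.
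\begin{itemize}
\item If $z>a$, then $\varphi(z)$ is the maximum of $\varphi$, so $\Delta\le0$.
\item If $z\le1$, then $\Delta\le0$ when $q\le\rho$, and $\Delta\le\varphi(2)\le e^{2-a}$ otherwise.
\item If $1<z\le a$, then $z+q-\rho>0$, so $\Delta\le e^{z-a}(e^{q-\rho}-1)\le u_t(x)(2q-\rho/2)$. Here we used $e^q\le1+2q$ and $e^{-\rho}\le1-\rho/2$ for $q,\rho\in[0,1]$.
\end{itemize}
In all cases $\Delta\le u_t(x)(2q-\rho/2)+e^{2-a}\ind\{q>\rho\}$. Taking expectations, and using \eqref{eq:round} and $\rho\ge1/16$, gives
\[
\E[\varphi(z_t)]-\E[\varphi(z_{t-1})]\le\Big(\frac1{32}-\frac\rho2\Big)\E[u_t]+(2+e^2)\eps_0\le10\eps_0.
\]
Since $\varphi(0)=0$, we get $\E[\varphi(z_T)]\le10T\eps_0=\eps/2$. Finally, $z_T=T(q_f-\rho)$. So $q_f(x)>\rho+a/T$ implies $\varphi(z_T(x))=1-e^{-a}\ge1/2$, and Markov's inequality gives $\p[q_f>\rho+a/T]\le\eps$.
\end{proof}

\section{Properties of the Sketch and the Predictor}\label{sec:sketch}

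\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $\lambda=\lceil\log_2(2M/d)\rceil$, $\beta=\gamma/\lambda$ and $s=\lceil C_0(d+1)/\beta^2\rceil$. A \emph{bucket of level $i$} is a list of $s$ examples, each of weight $2^i$. New examples enter a buffer with weight $1$. When the buffer holds $s$ examples, they become a bucket of level $0$ and the buffer is emptied.

Whenever there are two buckets of level $i-1$, we merge them. Apply Lemma~\ref{lem:uc} with $k=1$ to the uniform distribution on their $2s$ entries. It shows that some sequence of $s$ of these entries, possibly with repetitions, preserves the error rate of every $h\in\cH$ to within $\beta$. The first such sequence, in a fixed order on index sequences, replaces the two buckets as a bucket of level $i$.

Merges preserve the total weight. A bucket of level $i$ has total weight $2^is\le M$, and $s\ge d$, so $i\le\lambda$. After each insertion there is at most one bucket of each level, and the occupied levels are given by the binary expansion of $\lfloor t/s\rfloor$. So $t$ determines the weights, and the list has at most $s(\lambda+2)=O(d\gamma^{-2}\lambda^3)$ entries.

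For a list with vector $w$, the number $\ip wh$ is the total weight minus twice the weight of the errors of $h$. A merge that creates a bucket of level $i$ therefore changes $w$ by at most $2\beta2^is$ in $\|\cdot\|_{\cH}$. There are at most $t/(2^is)$ such merges during the first $t$ insertions. Summing over $i=1,\dots,\lambda$ gives a total change of at most $2\beta\lambda t=2\gamma t$, which proves \eqref{eq:path}.

If $h$ is consistent with the list, then $\ip{w_t}h=t$. By \eqref{eq:path}, $\sum_iy_ih(x_i)\ge t-2\gamma t$, so $h$ errs on at most $\gamma t$ inserted examples.
\end{proof}

We now construct the predictor. Fix $\cG$ and $\gamma$. A \emph{tree} is a finite rooted tree in which each internal node is labelled by a point of $\cX$ and has two children, indexed by $-1$ and $1$. The leaves may have different depths, and the root may be a leaf. A uniformly random walk from the root to a leaf visits points $\xi_1,\dots,\xi_\tau$ and makes choices $\sigma_1,\dots,\sigma_\tau\in\{-1,1\}$. For $w\in V$ define
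\[
\Phi(w)=\sup_{\text{trees}}\ \E_\sigma\Big[\sup_{h\in\cG}\Big(\ip wh+\sum_{i=1}^\tau\sigma_ih(\xi_i)\Big)-\gamma\tau\Big].
\]

\begin{lemma}\label{lem:potential}
The function $\Phi$ is finite and convex on $V$. For all $v,w\in V$ and $x\in\cX$:
\begin{enumerate}
\item[(i)] $\Phi(w)\ge\sup_{h\in\cG}\ip wh$;
\item[(ii)] $\Phi(w+v)\le\Phi(w)+\sup_{h\in\cG}\ip vh$;
\item[(iii)] $\Phi(w+e_x)+\Phi(w-e_x)\le2\Phi(w)+2\gamma$;
\item[(iv)] $\Phi(0)\le R_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suprema and averages of convex functions are convex, so $\Phi$ is convex. The tree with a single node gives (i), and subadditivity of the inner supremum gives (ii). Finiteness follows from (i), (ii) and (iv). For (iii), take any tree for $w+e_x$ and any tree for $w-e_x$, and attach them to a new root labelled $x$. The value of the resulting tree at $w$ is the average of their values minus $\gamma$.

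For (iv), fix a tree and let $p=\gamma^2/4$. Extend the SOA for $\cG$ arbitrarily to unrealizable histories. Generate labels $b_1,\dots,b_\tau$ along the walk as follows: $b_i$ is the prediction of the SOA at $\xi_i$ given $(\xi_1,b_1),\dots,(\xi_{i-1},b_{i-1})$, flipped independently with probability $p$. Given the flips, $b_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$. Since $\cosh\gamma\le e^{\gamma^2/2}$ and $\tau$ is a bounded stopping time,
\[
\E\exp\Big(\gamma\sum_{i=1}^\tau\sigma_ib_i-\frac{\gamma^2\tau}2\Big)\le1.
\]
Now fix the walk and any $h\in\cG$. We have $b_i=h(\xi_i)$ for all $i$ if the flips occur exactly where the SOA errs on the sequence labelled by $h$. There are at most $L$ such places, so this has probability at least $p^L(1-p)^\tau\ge p^Le^{-\gamma^2\tau/2}$. Choosing the best $h$ for each walk gives
\[
p^L\,\E_\sigma\exp\Big(\gamma\Big[\sup_{h\in\cG}\sum_{i=1}^\tau\sigma_ih(\xi_i)-\gamma\tau\Big]\Big)\le1.
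\]
By Jensen's inequality, the value of the tree at $0$ is at most $(L/\gamma)\ln(1/p)=R_\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
As $\Phi$ is finite and convex, its directional derivative at $w$ is a finite sublinear function on $V$. By the Hahn--Banach theorem it dominates a linear functional. Fix one such functional for each $w$, and let $g_w(x)$ be its value at $e_x$. Then
\begin{equation}\label{eq:subgrad}
\ip v{g_w}\le\Phi(w+v)-\Phi(w)\qquad\text{for all }v\in V.
\end{equation}
By Lemma~\ref{lem:potential}(ii), $g_w$ is a vote over $\cG$. By (iii) and by \eqref{eq:subgrad} with $v=-ye_x$, every labelled example $(x,y)$ satisfies
\[
\Phi(w+ye_x)\le2\Phi(w)+2\gamma-\Phi(w-ye_x)\le\Phi(w)+yg_w(x)+2\gamma.
\]
Apply this at $w=w_{i-1}$, and then apply (ii) to the change made by the merges. This gives
\[
\Phi(w_i)\le\Phi(w_{i-1})+y_ig_{w_{i-1}}(x_i)+2\gamma+\|w_i-w_{i-1}-y_ie_{x_i}\|_{\cH}.
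\]
Summing over $i$ and using (iv) and \eqref{eq:path},
\[
\Phi(w_t)\le R_\gamma+\sum_{i=1}^ty_ig_{w_{i-1}}(x_i)+4\gamma t.
\]
On the other hand, (i) and \eqref{eq:path} give $\Phi(w_t)\ge\ip{w_t}h\ge\sum_{i=1}^ty_ih(x_i)-2\gamma t$ for every $h\in\cG$. The lemma follows from these two bounds.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

If all examples come from a set of $n$ labelled examples, a learner with memory $(K,B)$ can reach at most $(n+1)^K2^{B+1}$ states.

\begin{proof}[Proof of (a)]
Use only points from a shattered set $Y$ of size $d$, so that $n=2d$. For an online learner, fix a labelling of $Y$ and keep presenting points on which the current predictor is wrong. This process ends in a state that predicts the labelling exactly. Hence there are at least $2^d$ states.

For a PAC learner, use the uniform distribution on $Y$. Every labelling is within Hamming distance $d/8$ of the predictor of some state. A ball of this radius has at most $2^{0.55d}$ elements, since the binary entropy of $1/8$ is less than $0.55$. Hence there are at least $2^{0.45d}$ states.
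\end{proof}

\begin{proof}[Proof of (b)]
Let $r=L-1$. We identify a hypothesis with its set of positive points. The domain consists of $r$ disjoint blocks. Block $j$ contains points $x_{j,0},x_{j,1},z_j$ and the non-root nodes of a complete binary tree of depth $L-j+1$. The hypotheses are
\[
h_{j,b}=\{x_{j,b},z_j\}\quad(1\le j\le r,\ b\in\{0,1\}),
\]
together with classes $\mathcal C_1,\dots,\mathcal C_r$. Here $\mathcal C_j$ consists of the sets $\{x_{j,0},x_{j,1}\}\cup\pi$, where $\pi$ is the set of non-root nodes on a root-to-leaf path in tree $j$. An adversary can force $L-j+1$ mistakes on $\mathcal C_j$ by always presenting a child of the last known node of the path.

\emph{The VC-dimension is $2$.} A shattered set is contained in a hypothesis. It cannot contain two nodes of one path, or a node of tree $j$ together with $x_{j,b}$, since in both cases one positive label implies the other. So it has size at most $2$, and $\{x_{1,0},x_{1,1}\}$ is shattered.

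\emph{The Littlestone dimension is $L$.} The class $\mathcal C_1$ gives the lower bound. For the upper bound, consider a learner that works in stages $j=1,\dots,r+1$ and enters stage $j$ with $j-1$ mistakes. In stage $j\le r$ it predicts the set $\{x_{j,0},x_{j,1}\}$, and in stage $r+1$ the empty set. A mistake on a negative point $x_{j,b}$ excludes $\mathcal C_j$ and $h_{j,b}$, and starts the next stage. After a mistake on a positive point, the learner can finish with at most $L-j$ further mistakes:
\begin{itemize}
\item If the point is a node of tree $i$, then $i\ge j$ and the target is in $\mathcal C_i$. Predicting $x_{i,0}$, $x_{i,1}$ and the known part of the path costs at most $L-i$ further mistakes.
\item If the point is $x_{i,b}$ with $i<j$, the target is $h_{i,b}$. If $i>j$, the target is $h_{i,b}$ or lies in $\mathcal C_i$. Predicting as in the previous case, each mistake either extends the known path or identifies $h_{i,b}$. This costs at most $L-i+1\le L-j$ mistakes.
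\item If the point is $z_i$, the target is $h_{i,0}$ or $h_{i,1}$. For $j\le r$ this costs at most $1\le L-j$ mistake. For $j=r+1$ one of the two has already been excluded, so it costs none.
\end{itemize}

\emph{The memory bound.} Consider a learner with mistake bound $L$. For $b\in\{0,1\}^r$, present $x_{1,b_1},\dots,x_{r,b_r}$ with negative labels. The learner errs on all of them. Indeed, suppose it has made $j-1$ mistakes and predicts that $x_{j,b_j}$ is negative. A target in $\mathcal C_j$ would then force $j+(L-j+1)>L$ mistakes in total.

At this point the learner may make only one more mistake, and the consistent hypotheses are $h_{j,1-b_j}$ for $1\le j\le r$. It must predict that every $z_j$ is negative. Otherwise a negative label would use up its last mistake and leave $r-1\ge2$ consistent hypotheses. If it is now shown $z_j$ with a positive label, its next predictor must equal $h_{j,1-b_j}$. Thus its state after the first $r$ examples determines $b_j$ for every $j$, and there are $2^r$ such states. Only $2r$ labelled examples occur in these histories, so $(2r+1)^K2^{B+1}\ge2^r$. This gives $K\log_2(2L)+B\ge L-2$.
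\end{proof}

\end{document}
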